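# Zero-lifting and contraction theorems for polytopes whose elements can be duplicated

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the clique partitioning polytope, the cut polytope and several order polytopes, separate proofs show that facets remain facets when new elements are added with zero coefficients. We prove one theorem for every family of polytopes that is closed under renaming, deleting and duplicating elements, where duplication follows a fixed local affine rule. If each variable involves at most $r$ elements, then every face of codimension at most $n-r-1$ on $n$ elements keeps its codimension. Under a chain condition, automatic for $r\le 2$, the bound becomes $n-r$, which is best possible for every even $r$. In the same families, a valid inequality defines a facet if $r+1$ linked contractions along a forest do. If duplication is replaced by the mere extendability of solutions, a facet that survives $2r$ new elements survives any number of them, and $2r$ is best possible.

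*Keywords:* Polyhedral combinatorics; Facets; Zero-lifting; Contraction; Clique partitioning

## 1. Introduction

Facets are usually discovered on small instances and used on large ones, so one needs to know that they remain facets as the instance grows. Bandelt, Oosten, Rutten and Spieksma [1] proved this for the clique partitioning polytope of $K_n$, $n\ge3$. Their proof uses the blocks of a partition and the rank of an incidence matrix. The analogous theorems for other polytopes also use the particular structure of the solutions.

We show that, in a family closed under renaming and deletion, two properties suffice: each variable involves at most $r$ elements, and elements can be duplicated by a fixed local affine rule. Every facet on at least $r+2$ elements then lifts, without exception. Under a chain condition, $r+1$ elements suffice (Theorem 2.1). One need not know the dimension of the polytope, or any solution on the facet. The theorem applies, for instance, to every hereditary graph class closed under adjacent twins, to higher-order partitioning and ranking polytopes, and to polytopes of phylogenetic trees.

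Theorem 2.6 reduces the facet property of an inequality to that of a bounded number of its contractions. Theorem 2.9 treats families in which solutions extend but elements cannot be duplicated.

The rest of this section gives the setting, earlier work and notation. Section 2 contains the three theorems, and Section 3 applies the second to weighted 2-partition inequalities.

### 1.1. The problem

Fix $r\ge1$ and finitely many *types* of variables, each with an arity between $0$ and $r$. For a finite set $V$, the space $\mathbb R(V)$ has a coordinate $x^\tau_{i_1\dots i_k}$ for each type $\tau$ of arity $k$ and each tuple of distinct elements of $V$. An injection $\alpha:U\to V$ turns $x\in\mathbb R(V)$ into $x\alpha\in\mathbb R(U)$, where
$$(x\alpha)^\tau_{i_1\dots i_k}=x^\tau_{\alpha(i_1)\dots\alpha(i_k)}.$$
For an inclusion we write $x|U$, and call $x$ an *extension* of $x|U$. We abbreviate $V\cup\{u\}$ and $V\setminus\{u\}$ to $V+u$ and $V-u$.

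A *family of order $r$* assigns to each finite $V$ a nonempty polytope $P(V)\subseteq\mathbb R(V)$, such that $x\alpha\in P(U)$ for all $x\in P(V)$ and all injections $\alpha:U\to V$. The polytopes need not be full-dimensional. The *zero-lifting* of a nonempty face $F$ of $P(V)$ to $W\supseteq V$ is the face
$$F^W=\{x\in P(W): x|V\in F\}.$$
The problem is to decide when $F^W$ has the same codimension as $F$.

A *twin rule* says how an element is related to its copy. For each type $\tau$ of arity $k\ge2$ and each ordered pair $(p,q)$ of distinct positions, it specifies an affine function $\psi^\tau_{pq}$ on $\mathbb R(\{1,\dots,k\}-q)$. An ordered pair $(a,b)$ of distinct elements is a *twin pair* of $x$ if:

1. each variable indexed by $b$ but not by $a$ keeps its value when $b$ is replaced by $a$;
2. $x^\tau_{i_1\dots i_k}=\psi^\tau_{pq}(x\alpha)$ whenever $i_p=a$ and $i_q=b$, where $\alpha(l)=i_l$ for $l\neq q$.

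For clique partitioning, the rule is simply $x_{ab}=1$.

Twin pairs are preserved by renaming and by deleting other elements. Every vector of $\mathbb R(V-b)$ has exactly one extension to $V$ with twin pair $(a,b)$, and this extension depends affinely on the vector. The same holds for $\mathbb R(V-a)$.

**Definition 1.1.** A family *admits twins* if, for some twin rule, this extension always maps $P(V-b)$ into $P(V)$. By renaming, the same then holds for $P(V-a)$.

The family *admits chains* if, moreover, for all $x\in P(V)$, $i_0\in V$ and new elements $i_1,\dots,i_k$, some extension of $x$ in $P(V+i_1+\dots+i_k)$ has all of $(i_0,i_1),\dots,(i_{k-1},i_k)$ as twin pairs.

**Example 1.2.** Take a nonempty set $L$ of labels and, for each type of arity $k$, a function $\varphi^\tau:L^k\to\mathbb R$ with finitely many values. Let $P(V)$ be the convex hull of the vectors
$$x^\tau_{i_1\dots i_k}=\varphi^\tau(d_{i_1},\dots,d_{i_k}),\qquad d\in L^V.$$
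Assume that identifying two arguments of any $\varphi^\tau$ gives an affine function of the variables on the remaining arguments. This can always be arranged by adding types. We call the result a *labeling family*. Copying labels shows that it admits twins and chains.

### 1.2. Related literature

The theorem of [1] answered a question of Grötschel and Wakabayashi [11]. Zero-lifting theorems are also known for cuts [6], linear orders [10], the Boolean quadric polytope [13], weak orders [8] and Bell polytopes [14]. Doignon and Rexhep [7], following unpublished work of Suck, show that all faces of the semiorder polytope keep their codimension. These results are sometimes stronger than ours for the family they treat. Likewise, [1] covers certain noncomplete graphs, which we do not consider. We know of no earlier zero-lifting theorem for arbitrary families admitting twins.

Two of our ingredients appear in [1]: placing the new element together with an old one, and propagating a multiplier along a connected graph. De Simone, Deza and Laurent [4] used contraction, which they call collapsing, to find facets of the cut cone. Their work is the closest precursor of Theorem 2.6. Iterated differences are a standard tool for sums of functions of few arguments. Theorem 2.9 is in the spirit of representation stability [3], although its proof does not use that theory.

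### 1.3. Notation

Let $A(V)$ be the space of affine functions on $P(V)$. A valid inequality is written as $f\ge0$ with $f\in A(V)$. For a nonempty face $F$, put
$$K(F)=\{g\in A(V): g=0\text{ on }F\}.$$
The codimension $\dim P(V)-\dim F$ equals $\dim K(F)$, and $F$ is the common zero set of $K(F)$ in $P(V)$.

Suppose that every point of $P(V)$ extends to a point of $P(W)$, as it does when the family admits twins and $V\ne\emptyset$. Then we regard $A(V)$ as a subspace of $A(W)$, and
$$K(F)=K(F^W)\cap A(V).\tag{1}$$

Let $g\in A(W)$ and $T\subseteq W$. Take a point $y\in P(Z)$, for any finite $Z$, and injections $\alpha:W\to Z$ and $\alpha':T\to Z$ with disjoint images. For $S\subseteq T$, let $\alpha_S$ agree with $\alpha'$ on $S$ and with $\alpha$ elsewhere. The number
$$\sum_{S\subseteq T}(-1)^{|S|}g(y\alpha_S)$$
is called a *$T$-difference* of $g$. A term of $g$ whose indices miss some element of $T$ cancels in this sum. Hence **all $T$-differences vanish when $|T|>r$**.

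## 2. Three lifting theorems

### 2.1. Zero-lifting in families with twins

**Theorem 2.1.** *Let $P$ be a family of order $r$ that admits twins. Let $|V|=n$, and let $F$ be a nonempty face of $P(V)$ of codimension $c$. Suppose that*

(i) *$c\le n-r-1$, or*

(ii) *$c\le n-r$ and the family admits chains.*

*Then $F^W$ has codimension $c$ for every finite $W\supseteq V$. In particular, all facets lift to facets if $n\ge r+2$, and with chains already if $n\geq r+1$.*

The idea is that one new equation on $F^W$ forces many independent equations on $F$.

**Proof.** By induction it suffices to treat $W=V+u$. Suppose that some $g\in K(F^W)$ lies outside $K(F)$. We show that $c\ge n-r$, and that $c\ge n-r+1$ if the family admits chains.

For $j\in V$ and $x\in P(V)$, let $g_j^+(x)$ and $g_j^-(x)$ be the values of $g$ at the extensions of $x$ with twin pair $(j,u)$ and $(u,j)$, respectively. Then $g_j^+,g_j^-\in K(F)$.

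*Step 1: a maximal nonzero difference.* Some $\{u\}$-difference of $g$ is nonzero. Otherwise, fix $j\in V$ and extend an arbitrary $y\in P(W)$ by an element $u'$ with twin pair $(j,u')$. The difference that replaces $u$ by $u'$ gives $g(y)=g_j^+(y|V)$. Thus $g\in K(F)$, a contradiction.

Choose $T\subseteq V$ of maximum size such that some $(T+u)$-difference $\delta$ of $g$ is nonzero. Then $|T|\le r-1$. Write
$$I=V\setminus T=\{1,\dots,m\},\qquad m\ge n-r+1.$$
After restricting and renaming, $\delta$ is attained at a point $y\in P(Z_0)$, where $Z_0=W\cup T'\cup\{u'\}$. Here $\alpha$ is the inclusion, and $\alpha'$ sends each element to its primed copy. We shall extend $y$ several times without changing its name.

A *placement* is an injection $\beta$ of $I$ into the ground set of $y$ that avoids $T\cup T'$. The identity placement is denoted by $\iota$. For $S\subseteq T$, let $y(S,\beta)\in P(V)$ be obtained from $y$ by the injection that sends $t\in S$ to $t'$, fixes $T\setminus S$, and acts as $\beta$ on $I$. For $p\notin T\cup T'\cup\beta(I)$, define $y(S,\beta,p)\in P(W)$ by also sending $u$ to $p$. Put
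$$G(\beta,p)=\sum_{S\subseteq T}(-1)^{|S|}g\bigl(y(S,\beta,p)\bigr),$$
so that $G(\iota,u)-G(\iota,u')=\delta$.

If $\beta$ and $\beta'$ differ at just one element $i$, and $p,q$ are admissible for both, then
$$G(\beta,p)-G(\beta,q)=G(\beta',p)-G(\beta',q).\tag{2}$$
Indeed, for $p\ne q$ the two sides differ by a $(T+i+u)$-difference, which vanishes by the choice of $T$.

*Step 2: independent equations on $F$.* For each $z\in I\cup\{u,u'\}$ in turn, extend $y$ by twins $z^+$ and $z^-$. Do this so that $(z,z^+)$ is a twin pair of $y|(Z_0+z^+)$, and $(z^-,z)$ is a twin pair of $y|(Z_0+z^-)$. The first property of twin pairs gives
$$G(\iota,u^\pm)=G(\iota,u),\qquad G(\iota,(u')^\pm)=G(\iota,u').\tag{3}$$

For $h\in A(V)$ put
$$H_\beta(h)=\sum_{S\subseteq T}(-1)^{|S|}h\bigl(y(S,\beta)\bigr).$$
If $\beta(I)\subseteq I\cup\{u,u'\}$, then $y(S,\beta,\beta(j)^\pm)$ is the extension of $y(S,\beta)$ used to define $g_j^\pm$. Therefore $H_\beta(g_j^\pm)=G(\beta,\beta(j)^\pm)$.

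For $i\in I$, obtain $\beta_i$ and $\beta_i'$ from $\iota$ by sending $i$ to $u$ and to $u'$, respectively. For $\beta\in\{\beta_i,\beta_i'\}$ and $j,k\in I$, Eq. (2) yields
$$H_\beta(g_j^+-g_k^-)=G(\iota,\beta(j)^+)-G(\iota,\beta(k)^-).$$
Subtracting these two identities and using (3), we get
$$(H_{\beta_i}-H_{\beta_i'})(g_j^+-g_k^-)=\delta\,\bigl([i=j]-[i=k]\bigr),\tag{4}$$
where brackets denote indicators.

Consider the functions
$$h_k=g_k^+-g_{k+1}^-\in K(F),\qquad k=1,\dots,m-1.$$
By (4), the functionals $H_{\beta_i}-H_{\beta_i'}$ with $i<m$, evaluated on these functions, form a triangular matrix with diagonal entries $\delta$. Hence the $h_k$ are linearly independent, and $c\ge m-1\ge n-r$. This settles (i).

*Step 3: chains give one more equation.* Suppose that the family admits chains and that $c=m-1$. Then the $h_k$ span $K(F)$, so their common zero set is $F$.

Extend $y$ by a chain of new elements
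$$a_1,b_1,a_2,b_2,\dots,b_{m-1},a_m,$$
and let $\beta(k)=a_k$. For each $S\subseteq T$ and $k<m$, the point $y(S,\beta,b_k)$ has both $(k,u)$ and $(u,k+1)$ as twin pairs. Thus $g_k^+$ and $g_{k+1}^-$ agree at $y(S,\beta)$. All $h_k$ vanish there, so $y(S,\beta)\in F$.

It follows that $y(S,\beta,u)$ and $y(S,\beta,u')$ lie in $F^W$ for every $S$. Hence $G(\beta,u)=G(\beta,u')=0$. But passing from $\iota$ to $\beta$ one element at a time and applying (2) gives
$$G(\beta,u)-G(\beta,u')=\delta\ne0.$$
This contradiction shows that $c\ge m\ge n-r+1$, which settles (ii). □

For variables indexed by at most two elements, the chain condition is no restriction.

**Lemma 2.2.** *A family of order at most $2$ that admits twins also admits chains.*

**Proof.** Add the twins one at a time. Let $(v,w)$ be the newest pair and $(a,b)$ an earlier one. To see that $(a,b)$ remains a twin pair, we need $x_{aw}=x_{bw}$ and $x_{wa}=x_{wb}$ for each binary type.

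If $b\ne v$, then $x_{aw}=x_{av}=x_{bv}=x_{bw}$. If $b=v$, then $x_{aw}=x_{ab}=x_{bw}$. The last equality holds because the twin rule is applied to variables of arity at most one, on which $a$ and $b$ agree. The reversed indices are treated in the same way. □

**Corollary 2.3.** *Let $\mathcal C$ be a class of graphs that contains $K_1$ and is closed under isomorphism and induced subgraphs. Suppose that $\mathcal C$ is closed under adding adjacent twins, or closed under adding nonadjacent twins. Let $P(V)$ be the convex hull of the edge incidence vectors of its members on $V$. If $|V|=n\geq3$, then every nonempty face of codimension at most $n-2$, and in particular every facet, keeps its codimension under zero-lifting.*

Disjoint unions of cliques give Corollary 2.5 of [1]. Other instances are the chordal, interval, perfect, claw-free, comparability and $k$-colorable graphs, and the cographs.

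The table lists further applications of Theorem 2.1. In each row, the stated duplication expresses every variable involving both twins affinely in variables on its remaining indices. The last three rows use (i). In the other rows, repeating the duplication produces chains.

| Solutions | Variables | Twin of $a$ | Order | All facets lift if |
|---|---|---|---|---|
| Partitions into at most $k$ blocks | whether a set of at most $r$ elements lies in one block | same block | $r$ | $n\ge r+1$ |
| 0/1 vectors | all monomials of degree at most $r$ | same value | $r$ | $n\ge r+1$ |
| Strict partial, weak or interval orders; semiorders; acyclic digraphs | arcs | copy with no arc to or from $a$ | 2 | $n\ge3$ |
| Linear orders | relative orders of at most $r$ elements | directly after $a$ | $r$ | $n\ge r+1$ |
| Linear orders | arcs and their pairwise products | directly after $a$ | 4 | $n\ge5$ |
| Linear orders | betweenness triples | average of directly before and directly after $a$ | 3 | $n\ge5$ |
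| Rooted binary trees with leaf set $V$ | rooted triplets | sibling leaf | 3 | $n\ge5$ |
| Unrooted binary trees with leaf set $V$ | quartets | sibling leaf | 4 | $n\ge6$ |

**Example 2.4.** The bound in (ii) is best possible for every even $r$ and every $n\ge r$. Take labels $s_i=\pm1$ and, as variables, all products of an even number of labels, with at most $r$ factors. For $r=2$ this is the cut polytope.

The function $\prod_{j=2}^r(1+s_1s_j)$ is nonnegative and defines a face $F$. Normalizing $s_1=1$ identifies $A(V)$ with the multilinear polynomials of degree at most $r$ in $s_2,\dots,s_n$. Such a polynomial vanishes on $F$ exactly when it is $\prod_{j=2}^r(1+s_j)$ times an affine function of $s_{r+1},\dots,s_n$. So $F$ has codimension $n-r+1$, and this number grows with each new element.

We do not know whether the chain condition can be dropped from (ii) when $r\ge3$.

### 2.2. Recognizing a facet from its contractions

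Assume that the family admits twins. For $e=(a,b)$, let $D_e$ be the set of points of $P(V)$ with twin pair $e$. It is affinely isomorphic to $P(V-b)$. The *contraction* $f/e\in A(V-b)$ is the restriction of $f\in A(V)$ to $D_e$. For clique partitioning, one sets $x_{ab}=1$ and replaces each $x_{bj}$ by $x_{aj}$.

A set of ordered pairs is a *forest* if its underlying undirected multigraph has no cycle.

**Definition 2.5.** Two pairs $e,e'$ are *linked* with respect to $f$ if $f$ does not vanish identically on $D_e\cap D_{e'}$.

**Theorem 2.6.** *Let $P$ be a family of order $r$ that admits twins, and let $f\ge0$ be valid for $P(V)$. Let $E$ be a forest of pairs such that $f/e\ge0$ defines a facet for each $e\in E$. Suppose that*

(i) *$|E|=r+1$ and the graph on $E$ that joins linked pairs is connected, or*

(ii) *$|E|=2r+1$ and $P$ is a labeling family, with twins obtained by copying labels.*

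*Then $f\ge0$ defines a facet of $P(V)$.*

For clique partitioning, therefore, three linked contractions along a forest suffice, as do any five along a forest, however large the support is. The proof rests on an interpolation lemma.

**Lemma 2.7.** *If $h\in A(V)$ vanishes on $D_e$ for every $e$ in a forest of $r+1$ pairs, then $h=0$.*

**Proof.** Root each tree of the forest, and let $T$ be the set of its $r+1$ nonroot elements. For $v\in T$, let $\pi(v)$ be its parent and $e_v$ the pair joining them. List $T$ so that each element precedes its parent whenever that parent is in $T$.

Take $x\in P(V)$. For each $v\in T$, in the listed order, add a twin $v'$ of $\pi(v)$. Orient the new twin pair as $e_v$ is oriented, with $v'$ in the role of $v$. Call the final point $y$, and let $\alpha_S$ replace each $v\in S$ by $v'$. Since $|T|>r$,
$$\sum_{S\subseteq T}(-1)^{|S|}h(y\alpha_S)=0.$$

Let $S\ne\emptyset$, and let $v$ be its last element in the list. Then $\pi(v)\notin S$. So the image of $\alpha_S$ contains $v'$ and $\pi(v)$, and it contains no element added after $v'$. Consequently $y\alpha_S\in D_{e_v}$, and the corresponding term is zero. The only remaining term is $h(x)$. □

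**Proof of Theorem 2.6.** (i) Let $F$ be the face defined by $f$, and let $g\in K(F)$. For $e\in E$, the function $g/e$ vanishes on the facet defined by $f/e$. Hence $g=\lambda_ef$ on $D_e$ for some scalar $\lambda_e$.

Linked pairs have equal multipliers, so by connectedness all $\lambda_e$ equal a single $\lambda$. Lemma 2.7 gives $g=\lambda f$. Since $f\neq0$, the space $K(F)$ has dimension one.

(ii) Fix $e=(a,b)\in E$. Replacing $b$ by $a$ turns the other $2r$ pairs $e'$ into a forest of pairs $\bar e'$ on $V-b$.

The set $D_{\bar e'}$ is the convex hull of the labelings of $V-b$ that are constant on $\bar e'$. Giving $b$ the label of $a$ sends these labelings into $D_e\cap D_{e'}$. Thus, if $e'$ is not linked to $e$, then $f/e$ vanishes on $D_{\bar e'}$.

As $f/e\ne0$, Lemma 2.7 allows at most $r$ such pairs. So $e$ is linked to at least $r$ other pairs, and (i) applies. □

**Example 2.8.** For clique partitioning, neither three nor five can be lowered. Let
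$$t_{ijk}=1-x_{ij}-x_{ik}+x_{jk}$$
be the slack of a triangle inequality. It vanishes on $D_{(i,j)}$ and on $D_{(i,k)}$.

The function $t_{123}+x_{45}$ has linked facet-defining contractions at $(1,2)$ and $(1,3)$. The function $t_{123}+t_{456}$ has facet-defining contractions at $(1,2)$, $(1,3)$, $(4,5)$ and $(4,6)$. Each is a sum of two nonproportional nonnegative functions, so neither defines a facet.

### 2.3. Families without twins

Without twins, facets with arbitrarily large support may fail to lift, as the degree constraints of the matching polytope show. A finite test is still available. Call a family *extendable* if every point of $P(V)$ extends to a point of $P(V+u)$, for every $V$.

**Theorem 2.9.** *Let $P$ be an extendable family of order $r$, and let $F$ be a nonempty face of $P(V)$. If $F^W$ has the same codimension as $F$ when $|W\setminus V|=2r$, then this holds for every finite $W\supseteq V$.*

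We use a theorem of Gottlieb [9] and Kantor [12]: for $0\le s\le t\le N$, the inclusion matrix of the $s$-subsets versus the $t$-subsets of an $N$-set has real rank $\min\{\binom Ns,\binom Nt\}$.

**Proof.** By (1), the hypothesis gives $K(F^W)=K(F)$ whenever $|W\setminus V|\le2r$. Let $|W\setminus V|>2r$ and $0\ne g\in K(F^W)$.

Choose $T\subseteq W\setminus V$ of maximum size $d$ such that some $T$-difference of $g$ is nonzero. The empty set qualifies, and $d\le r$. Put
$$I=W\setminus(V\cup T),\qquad m=|I|,\qquad s=r-d,$$
so that $m>s$. Take a copy $T'$ of $T$, enlarge $I$ by new elements to a set $J$ of size $2m$, and let $Z=V\cup T\cup T'\cup J$.

For an injection $\beta:I\to J$, define
$$G_\beta(y)=\sum_{S\subseteq T}(-1)^{|S|}g(y\alpha_{S,\beta}),\qquad y\in P(Z).$$
Here $\alpha_{S,\beta}$ fixes $V\cup(T\setminus S)$, sends $t\in S$ to $t'$, and acts as $\beta$ on $I$. Each $G_\beta$ lies in $K(F^Z)$.

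By the maximality of $T$, changing $\beta$ at one element does not change $G_\beta$. Since $|J|>|I|$, such changes connect all injections. So all $G_\beta$ equal one function $G$. It is nonzero by the choice of $T$ and extendability.

We claim that $G$ can be written using only $s$ elements of $J$. Fix an affine expression for $g$. A term that survives the alternating sum contains all of $T$ among its indices, and so has at most $s$ indices in $I$. Grouping the terms gives, for every $\beta$,
$$G=\sum_{Q\subseteq I,\ |Q|=s}G_{Q,\beta|Q},$$
where $G_{Q,\gamma}\in A(V\cup T\cup T'\cup\gamma(Q))$ depends only on $Q$ and $\gamma$.

For an $m$-subset $B$ of $J$, average over all bijections $\beta:I\to B$. This yields
$$G=\sum_{C\subseteq B,\ |C|=s}\xi_C,\qquad\text{where}\quad \xi_C=\frac{(m-s)!}{m!}\sum_Q\ \sum_{\gamma:Q\to C\text{ bijective}}G_{Q,\gamma}.$$
The functions $\xi_C$ do not depend on $B$. By the rank theorem, these equations, taken over all $B$, determine the $\xi_C$ uniquely. Setting every $\xi_C$ equal to $G/\binom ms$ solves them. Hence $G=\binom ms\xi_C$ for each $C$, which proves the claim.

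Thus $G$ uses at most $2d+s\le2r$ elements outside $V$. By (1) and the hypothesis, $G\in K(F)$, so $G(y)$ depends only on $y|V$.

If $d\ge1$, exchanging some $t\in T$ with $t'$ negates $G$ and leaves $y|V$ unchanged. This forces $G=0$, a contradiction. So $d=0$ and $g=G\in K(F)$. □

**Example 2.10.** The number $2r$ is best possible for every $r$. Take one variable $z$ of arity zero and a variable $x_S$ for each $r$-set $S$. Let $P(V)$ be the convex hull of the following points:

- those with $z=1$ and $x$ an arbitrary 0/1 vector;
- those with $z=0$ and $x$ either zero or the indicator of $\{S:S\supseteq T\}$ for an $(r-1)$-set $T\subseteq V$.

This is an extendable family, and $\dim P(V)=1+\binom nr$ for $|V|=n$. By the rank theorem, the face $z=0$ has dimension $\min\{\binom n{r-1},\binom nr\}$. So $z\ge0$ defines a facet for $n=0,\dots,2r-1$, but not for $n=2r$.

## 3. Weighted 2-partition inequalities

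For $2\le k\le\infty$, let $P_k(V)$ be the convex hull of the partitions of $V$ into at most $k$ blocks, with $x_{ij}=1$ when $i$ and $j$ share a block. This is a labeling family of order $2$, and $P_k(V)$ has dimension $\binom{|V|}2$. It is the clique partitioning polytope for $k=\infty$, and the complemented cut polytope for $k=2$.

Let $b\in\mathbb Z^V$ have sum $\sigma\ge1$, and write $\binom z2=z(z-1)/2$ for every integer $z$. Let $\mu_k(\sigma)$ be the minimum of $\sum_l\binom{z_l}2$ over all ways of writing $\sigma$ as a sum of at most $k$ integers $z_l$. The inequality
$$\sum_i\binom{b_i}2+\sum_{i<j}b_ib_jx_{ij}\ \ge\ \mu_k(\sigma)\tag{5}$$
is valid, because at a partition its left-hand side is the sum of $\binom{b(C)}2$ over the blocks $C$, where $b(C)=\sum_{i\in C}b_i$.

For $k=\infty$ and weights $\pm1$, these are 2-partition inequalities [1,11]. For $k=2$ and $\sigma=1$, they are the hypermetric inequalities [6]. Weighted inequalities of this kind for partition polytopes are studied in [2,5].

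The usual node-splitting arguments for cuts require a supply of independent tight solutions [6]. Theorem 2.6 gives a splitting rule that can be checked on the weights alone.

**Theorem 3.1.** *Suppose that (5) defines a facet of $P_k(V)$ and that $b$ has at least four nonzero entries. Let $i,j,s$ be distinct elements with $b_i=b_j=w$. Obtain $b'$ by replacing $b_s$ with $b_s-w$ and adding a new element $u$ of weight $w$. Then (5) with $b'$ defines a facet of $P_k(V+u)$.*

**Proof.** Contracting a pair in (5) adds its two weights and preserves $\sigma$. Hence contracting any one of $(s,u)$, $(s,i)$, $(s,j)$ in $b'$ returns $b$, up to renaming. These three pairs form a forest.

Contracting two of them gives $b$ with two entries merged. That vector still has two nonzero entries, so its slack function is not constant. The three pairs are therefore linked, and Theorem 2.6(i) applies. □

**Example 3.2.** The vector $(1,1,1,-1,-1)$ gives the pentagonal facet of the cut polytope [6]. The inequality is valid for every $P_k$, and $P_2\subseteq P_k$ have the same dimension. So it defines a facet for every $k$.

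Let $f_1=f_2=1,f_3,\dots$ be the Fibonacci numbers. Suppose that a facet-defining vector has at least two entries $w=(-1)^tf_{t+2}$ and at least two entries $(-1)^{t+1}f_{t+1}$. The pentagonal vector has this property for $t=0$.

Use Theorem 3.1 to split $w$ off two entries of the second kind. They become $(-1)^{t+1}f_{t+3}$, so the property holds for $t+1$. The first two rounds produce
$$(-2,-2,1,1,1,1,1),\qquad(3,3,-2,-2,-2,-2,1,1,1).$$
Later rounds leave the three entries $1$ untouched.

After $t$ rounds we have a facet of $P_k$ on $5+2t$ elements, for all $k$, whose coefficients include both $1$ and $f_{t+2}^2$. No tight solution had to be exhibited. By Theorem 2.1, the inequality remains facet-defining on every larger ground set.
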